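# Exact Optimality of a Fixed Step Length for Isotropic Random Walk Metropolis: Slow Observables of Well-Conditioned Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective sample size (ESS) of a Metropolis chain depends on its autocovariances at all lags, but proposal shapes are usually designed from the first lag alone. We solve the all-lag design problem over isotropic random-walk proposals, for smooth strongly log-concave targets with condition number at most $\kappa$. Suppose that the dimension and the best achievable autocorrelation time of the observable both exceed thresholds depending only on $\kappa$. Then the ESS-optimal isotropic proposal is unique, and it is uniform on a single sphere. This holds exactly in each such dimension, although the thresholds are not explicit. In large dimension the spectral gap is also maximized by a single sphere. For spherically symmetric targets, the spheres that are optimal for the mean vector and for the gap are optimal among all symmetric proposals. We also prove that normalizing the length of a conventionally tuned Gaussian step strictly improves the ESS of all these slow observables at once.

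*Keywords:* autocovariance, effective sample size, optimal design, random walk Metropolis.

## I. Introduction

A random walk Metropolis sampler is specified by the law of its increment. The error of the resulting ergodic averages is governed by the sum of the autocovariances of the chain. It is therefore natural to ask which increment law makes this sum smallest.

Most of the literature fixes the shape of the increment and tunes its scale. For Gaussian increments and product targets, the diffusion limit of Roberts, Gelman and Gilks [1] leads to the acceptance rate 0.234. Yang, Roberts and Rosenthal [2] treat more general targets through the expected squared jump distance, which is a unit-lag quantity. That criterion has also been used to study non-Gaussian increments [3], [4]. Kamatani [5] shows that, for Gaussian targets and certain scale mixtures, no symmetric increment improves the order of the convergence time. For Gaussian increments and smooth strongly log-concave targets, the order of the spectral gap in the dimension is determined in [6].

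In one dimension, Yang and Rodríguez [7] found numerically that bimodal increments outperform Gaussian ones. Patrón et al. [8] report that four peaks can give faster relaxation than two. Zhang and Spall [9] posed the choice of shape as a design problem. For symmetric unimodal scalar targets, they showed that a two-point increment $\pm r$ minimizes the unit-lag covariance, and they left the multi-lag problem for future work. Fill and Janson [10] extended the positivity theorem of [9] to general targets on $\mathbb R^d$, without treating design.

The unit-lag and all-lag problems can have opposite answers. Take the target $N(0,1)$ and the increment $\pm r$. A sinusoid $\sin(\omega x)$ of period $r$ is conserved by the chain, and its covariance with $x$ is $\omega e^{-\omega^2/2}>0$. The sample mean therefore has infinite asymptotic variance, whatever the value of $r$. In general, the unit-lag covariance is linear in the law of the step length, so a point mass is an optimizer. The asymptotic variance is only convex in that law, and its minimizer need not be a point mass.

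We prove that the fixed-length design is nevertheless the exact all-lag optimum in high dimension. Our targets are smooth and strongly log-concave, with condition number at most $\kappa$ and dimension $d\ge d_0(\kappa)$. They need not be products or have any symmetry. We call an observable *slow* if its integrated autocorrelation time is at least a constant $\tau_0(\kappa)$ under every isotropic proposal. Every linear observable is slow, as is every observable whose correlation with a linear one is at least $C(\kappa)/\sqrt d$. The results are as follows.

- For each slow observable, a single sphere is the unique ESS-optimal isotropic proposal, and departures from it incur a quadratic penalty. The same holds for the spectral gap (Theorem 4.2).
- Within an explicit range of scales, replacing a random step length by its mean improves all slow observables simultaneously. This applies to Gaussian steps (Theorem 4.3).
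- For spherically symmetric targets, isotropy of the proposal need not be assumed when the criterion is the ESS of the mean vector or the gap (Corollary 4.4).

A scaling limit cannot give these conclusions, because a Gaussian increment, a thin shell and a sphere all have the same limit. We instead prove that the Dirichlet energy of the solution of the Poisson equation is strictly concave in the step length near its maximum. That solution may be merely square integrable. The main device is a one-sided, dimension-free bound on the second derivative of the energy that needs no smoothness of the rough part (Lemma 3.3).

Section II fixes the setting. Section III proves the concavity theorem, and Section IV applies it to design. Section V shows that slowness cannot be omitted. Section VI lists the remaining questions.

## II. Preliminaries

### A. Metropolis algorithm

Fix $\kappa\ge1$. The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U\in C^\infty$ and
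$$\kappa^{-1}I_d\preceq\nabla^2U\preceq I_d. \tag{1}$$
Any smooth target with condition number at most $\kappa$ takes this form after rescaling. No bound on higher derivatives is assumed.

Let $\theta$ be uniform on the unit sphere. An isotropic increment has the form $Z=R\theta$, with $R\ge0$ independent of $\theta$. We call the law $\nu$ of $R$ the *design*. From $x$, the chain moves to $y=x+Z$ with probability $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$, and otherwise stays at $x$. Its transition operator is $P_\nu$. The point mass $\delta_r$ is the design that proposes uniformly on the sphere of radius $r$.

### B. Notation

Functions may have any finite number of components. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2$, summed over components, and $L^2_0$ is the mean-zero subspace of $L^2(\pi)$. For matrices and tensors, $|\cdot|$ is the Hilbert–Schmidt norm. The letter $J$ denotes a compact interval in $(0,\infty)$. Constants $c,C>0$ depend only on $\kappa$, and $c_J,C_J$ may also depend on $J$.

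Let $X\sim\pi$ be independent of $\theta$, and put
$$F=|\nabla U|,\qquad \mathbf n=\nabla U/F,\qquad m=\mathbb EF^2/d=\mathbb E\Delta U/d\in[\kappa^{-1},1],$$
$$W(r)=U(X+r\theta)-U(X),\qquad \alpha_r=\min\{1,e^{-W(r)}\}.$$
With $\varphi$ and $\Phi$ the standard normal density and distribution function, define
$$k_j(\ell)=\ell^2\int_0^\infty t^j\varphi(t+\ell/2)\,dt\quad(j=0,2),\qquad \eta(r)=\min\{r^2,r^{-2}\}.$$

Let $T=d^{-1}(-\Delta+\nabla U\cdot\nabla)$, so that $\langle h,Th\rangle=\|\nabla h\|^2/d$. We use the following standard consequences of (1); see [11].

- $T$ is self-adjoint on $L^2(\pi)$, with core $C_c^\infty$, and $\|\nabla^2h\|\le d\|Th\|$.
- $\operatorname{Var}_\pi w\le\kappa\|\nabla w\|^2$ and $\operatorname{Ent}_\pi(w^2)\le2\kappa\|\nabla w\|^2$.
- $e^{-tdT}$ multiplies Lipschitz constants by at most $e^{-t/\kappa}$.

If $\psi$ is 1-Lipschitz, Herbst's argument gives $\mathbb E\exp\{(\psi-\mathbb E\psi)^2/4\kappa\}\le C$. The entropy inequality then yields
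$$\|w(\psi-\mathbb E\psi)\|^2\le C(\|w\|^2+\|\nabla w\|^2). \tag{2}$$
The function $F$ is 1-Lipschitz and $|\mathbb EF-\sqrt{md}|\le\sqrt\kappa$, so
$$\|w(F/\sqrt d-\sqrt m)\|^2\le C(\|w\|^2+\|\nabla w\|^2)/d. \tag{3}$$
For a symmetric matrix $H$,
$$\mathbb E\,\theta^\top H\theta=\operatorname{tr}H/d,\qquad \operatorname{Var}(\theta^\top H\theta)\le2|H|^2/d^2. \tag{4}$$

### C. Problem setup

Write $L_\nu=I-P_\nu$ and $L_r=L_{\delta_r}$. Then $0\le L_\nu\le2$, and the Dirichlet forms are
$$\mathcal E_r(g)=\langle g,L_rg\rangle=\tfrac12\mathbb E\big[\alpha_r|g(X+r\theta)-g(X)|^2\big],\qquad \mathcal E_\nu=\int\mathcal E_r\,\nu(dr).$$
For compactness arguments we allow designs on $[0,\infty]$, with $L_0=L_\infty=0$.

An *observable* is a nonzero $f\in L_0^2$. Its integrated autocorrelation time under the stationary chain is
$$\tau(\nu,f)=\lim_{n\to\infty}\frac{\mathbb E|f(X_1)+\dots+f(X_n)|^2}{n\|f\|^2}.$$
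This is one plus twice the (Cesàro) sum of the autocorrelations, and the ESS of $n$ steps is $n/\tau$. By the spectral theorem (see [12]),
$$\tau(\nu,f)=\frac{2V(\nu,f)}{\|f\|^2}-1,\qquad V(\nu,f)=\sup_{g\in L^2}\{2\langle f,g\rangle-\mathcal E_\nu(g)\}. \tag{5}$$
Set $\tau^*(f)=\inf_\nu\tau(\nu,f)$. The (right) spectral gap is
$$\gamma(\nu)=\inf\{\mathcal E_\nu(g):g\in L_0^2,\ \|g\|=1\}.$$

We shall often condition on the oriented line $\Lambda$ through $X$ with direction $\theta$. Let $x_\Lambda$ minimize $U$ on this line, and write $X=x_\Lambda+S\theta$. Given $\Lambda$, the variable $S$ has density $p\propto e^{-v}$, where $v(s)=U(x_\Lambda+s\theta)-U(x_\Lambda)$ satisfies
$$v(0)=v'(0)=0,\qquad \kappa^{-1}\le v''\le1. \tag{6}$$
With $g_\Lambda(s)=g(x_\Lambda+s\theta)$, we have $\mathcal E_r(g)=\mathbb E\,\mathcal D_r(g_\Lambda)$, where for a function on the line
$$\mathcal D_r(g)=\tfrac12\int\min\{p(s),p(s+r)\}\,|g(s+r)-g(s)|^2ds.$$
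We also write $N(g)^2=\int(|g'|^2+|g''|^2)\,p$.

For $h$ in the domain of $T$, put $w=|\nabla h|/\sqrt d$. Then
$$\|w\|^2=\langle h,Th\rangle,\qquad \|\nabla w\|\le\sqrt d\,\|Th\|,\qquad \mathbb EN(h_\Lambda)^2\le C\big(\langle h,Th\rangle+\|Th\|^2\big). \tag{7}$$
The last bound follows from (3), (4) and $|\Delta h|/d\le|Th|+wF/\sqrt d$.

## III. Main Results

We begin with estimates on a single line. Write $\operatorname{dev}(v)=\int|v''-m|\,p$.

**Lemma 3.1.** *Let $v$ satisfy (6).*

*(a) $\mathcal D_r(g)\le C\eta(r)\int|g'|^2p$, and $\mathcal D_{jr}(g)\le j^2\mathcal D_r(g)$ for $j\in\mathbb N$.*

*(b) If $N(g)<\infty$, then $r\mapsto\mathcal D_r(g)$ has $C^2(J)$ norm at most $C_JN(g)^2$.*

*(c) There is a bounded function $\omega_J$, depending only on $\kappa$ and $J$ and tending to zero at zero, with the following property. For $A=\int g'p$ and $B=\int g''p$,*
$$\Big\|\mathcal D_r(g)-\frac{|A|^2}{m}k_0(r\sqrt m)-\frac{|B|^2}{m^2}k_2(r\sqrt m)\Big\|_{C^2(J)}\le\omega_J(\operatorname{dev}v)N(g)^2+C_JN(g)(\operatorname{Var}_pg'')^{1/2}.$$
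*Moreover, $|\operatorname{Var}_pS-1/m|\le\omega_J(\operatorname{dev}v)$.*

*Proof.* We have $ce^{-s^2/2}\le p(s)\le Ce^{-s^2/2\kappa}$, and unimodality gives
$$\min\{p(s),p(s+r)\}\le p(s+t)\qquad(0\le t\le r). \tag{8}$$
Since $|s|\le\kappa|v'(s)|$, inequality (2) in dimension one, with $\psi=v'$, gives
$$\int(1+s^2)|w|^2p\le C\int(|w|^2+|w'|^2)\,p. \tag{9}$$

(a) Cauchy–Schwarz and (8) give the second claim and the bound $\mathcal D_r(g)\le\frac12r^2\int|g'|^2p$.

If $|s|\le r/(4\sqrt\kappa)$, then $v(s\pm r)-v(s)\ge r^2/4\kappa$. Hence $\min\{1,p(s\pm r)/p(s)\}\le C(1+s^2)/r^2$ for all $s$. It follows that
$$\mathcal D_r(g)\le Cr^{-2}\int(1+s^2)\,\big|g-\textstyle\int gp\big|^2p.$$
Now apply (9) and the Poincaré inequality.

(b) Let $s_-<0<s_+=s_-+r$ solve $v(s_-)=v(s_+)$. These points are smooth functions of $r$, with
$$s_-'=-\frac{v'(s_+)}{v'(s_+)-v'(s_-)}\in(-1,0),\qquad s_+'=1+s_-'.$$
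Take $g\in C_c^\infty$ and put $I(s,r)=|g(s+r)-g(s)|^2$. Let $I_2,I_{22}$ denote derivatives in the second argument. Then
$$2\mathcal D_r=\int_{-\infty}^{s_-}p\,I(s,r)\,ds+\int_{s_+}^\infty p\,I(s,-r)\,ds,$$
$$2\partial_r\mathcal D_r=-p(s_-)I(s_-,r)+\int_{-\infty}^{s_-}p\,I_2(s,r)\,ds-\int_{s_+}^\infty p\,I_2(s,-r)\,ds,$$
$$\begin{aligned}2\partial_r^2\mathcal D_r={}&-\frac{d}{dr}\big[p(s_-)I(s_-,r)\big]+p(s_-)\big[s_-'I_2(s_-,r)+s_+'I_2(s_+,-r)\big]\\&+\int_{-\infty}^{s_-}p\,I_{22}(s,r)\,ds+\int_{s_+}^\infty p\,I_{22}(s,-r)\,ds.\end{aligned}$$
By (8) and Cauchy–Schwarz, each integral is bounded in absolute value by $C_JN(g)^2$. The boundary terms are bounded by $C_J\sup_{[-r,r]}|g'|^2$, which is at most $C_JN(g)^2$ by the Sobolev inequality on an interval. The formulas and bounds extend to $N(g)<\infty$ by density.

(c) Let $\bar s=\int sp$, and let $q$ be a quadratic with $q'(s)=A+B(s-\bar s)$. Then $N(q)\le CN(g)$. The Poincaré inequality gives $N(g-q)^2\le(1+\kappa)\operatorname{Var}_pg''$. By polarization of (b), replacing $g$ by $q$ costs at most the second error term.

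Suppose that $\operatorname{dev}(v)\to0$ along a sequence. Then $v'(s)-ms\to0$ locally uniformly, so $\bar s\to0$ and $\operatorname{Var}_pS-1/m\to0$. The three formulas in (b) involve only $v$ and $v'$. By dominated convergence, they approach their values for $v(s)=ms^2/2$, uniformly over $r\in J$ and $|A|^2+|B|^2\le1$.

For that Gaussian potential, using the midpoint $t$ of the jump as the variable gives
$$\mathcal D_r(q)=\frac{r^2}2\int\sqrt m\,\varphi\big(\sqrt m(|t|+r/2)\big)|A+Bt|^2dt=\frac{|A|^2}mk_0(r\sqrt m)+\frac{|B|^2}{m^2}k_2(r\sqrt m).\qquad\blacksquare$$

Next we compare $\mathcal E_r$ with the truncated diffusion form
$$\mathcal Q(g)=\langle g,\min\{T,1\}g\rangle.$$
The lower bound uses the smoothing method of Andrieu and Power [13], after a reduction from Gaussian steps to steps of one length.

**Lemma 3.2.** *Let $d\ge3$. For all $r>0$,*
$$\mathcal E_r(h)\le C\eta(r)\|\nabla h\|^2/d,\qquad \mathcal E_r(g)\le C\mathcal Q(g).$$
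*For $r\in J$, also $\mathcal E_r(g)\ge c_J\mathcal Q(g)$. For every $g\in L^2$, the map $r\mapsto\mathcal E_r(g)$ is continuous on $[0,\infty]$.*

*Proof.* The first bound follows from Lemma 3.1(a). For the second, split $g$ into its spectral parts on $\{T\le1\}$ and $\{T>1\}$, and use $L_r\le2$ on the latter. Continuity holds for $g\in C_c^\infty$ and extends by density.

For the lower bound, we first show that
$$\mathcal E_s\le C_J(1+s^2)\,\mathcal E_r\qquad(s>0,\ r\in J). \tag{10}$$
By Lemma 3.1(a), it suffices to treat $s\le r$. Let $y=x+s\theta$, let $\theta'$ be a uniform unit vector orthogonal to $\theta$, and set
$$x'=\tfrac12(x+y)+\sqrt{r^2-s^2/4}\;\theta'.$$
Both $x'-x$ and $y-x'$ are uniform on the sphere of radius $r$. With conditional probability at least $1/2$, we have $\theta'\cdot\nabla U((x+y)/2)\le0$, and then $U(x')\le\max\{U(x),U(y)\}+r^2/2$. On this event, use
$$|g(y)-g(x)|^2\le2|g(y)-g(x')|^2+2|g(x')-g(x)|^2.$$
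Integration against $\min\{\pi(x),\pi(y)\}\,dx$ gives $\mathcal E_s\le8e^{r^2/2}\mathcal E_r$. This proves (10).

Now put $\mathbf b=\nabla U/\max\{F,\sqrt d\}$, which is $d^{-1/2}$-Lipschitz and bounded by one. Let $\chi(t)=\min\{t_+,1\}$, let $\phi_d$ be the density of $N(0,I_d/d)$, and define
$$\sigma_x(y)=\chi\big(1-|\mathbf b(x)|-\sqrt d\,z\cdot\mathbf b(x)\big)\,\phi_d(z)^{1/2},\qquad z=y-x.$$
We have $\Phi(-1)\le\int\sigma_x^2\,dy\le1$. The derivative of $\sigma_x(y)$ in $x$ along a unit vector $\mathbf e$ is bounded by
$$\big(1+\sqrt d+|z|+d|z\cdot\mathbf e|/2\big)\phi_d(z)^{1/2}.$$
Thus the normalized function $\hat\sigma_x=\sigma_x/\|\sigma_x\|_{L^2(dy)}$ is a $C\sqrt d$-Lipschitz function of $x$ with values in $L^2(dy)$.

For scalar $g\in C_c^\infty$, put $\tilde g(x)=\int g\,\hat\sigma_x^2\,dy$. From the identity
$$\tilde g(x')-\tilde g(x)=\int(g(y)-g(x))(\hat\sigma_{x'}-\hat\sigma_x)(\hat\sigma_{x'}+\hat\sigma_x)\,dy,$$
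the function $\tilde g$ is Lipschitz and, almost everywhere,
$$|\tilde g(x)-g(x)|^2+|\nabla\tilde g(x)|^2/d\le C\int|g(y)-g(x)|^2\sigma_x(y)^2dy.$$
Where $\sigma_x(y)>0$ we have $z\cdot\nabla U(x)\le1$, and so $\alpha(x,y)\ge e^{-1-|z|^2/2}$. Therefore, by (10),
$$\mathcal Q(g)\le2\|g-\tilde g\|^2+2\|\nabla\tilde g\|^2/d\le C\int e^{|z|^2/2}\mathcal E_{|z|}(g)\phi_d(z)\,dz\le C_J\mathcal E_r(g).$$
Density and summation over components finish the proof. $\blacksquare$

The next lemma shows that a perturbation that is small in $L^2$ cannot create much convexity in $r$. Put $\beta=1/(4\kappa^{3/2})$. Let $\mathcal B$ be the event that $\Lambda$ contains a point where $F<\beta\sqrt d$.

**Lemma 3.3.** *Let $d$ be sufficiently large in terms of $\kappa$ and $J$. Let $h$ be in the domain of $T$, let $e\in L^2$, and let $0<\varepsilon\le1$. In the sense of distributions on the interior of $J$,*
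$$\partial_r^2\big[\mathcal E_r(h+e)-\mathcal E_r(h)\big]\le C_J\Big(\varepsilon^{-1}\|e\|^2+\mathbb E\big[(\varepsilon+1_{\mathcal B})N(h_\Lambda)^2\big]\Big).$$

*Proof.* Let $\lambda=1$ on $\mathcal B$ and $\lambda=\varepsilon$ off $\mathcal B$, so that $\lambda$ depends only on the line. Put
$$H_r=h(X+r\theta)-h(X),\qquad Y_r=|e(X)-\lambda H_r|^2.$$
Expanding $2\langle L_rh,e\rangle+\langle e,L_re\rangle$ and completing the square gives
$$\begin{aligned}\mathcal E_r(h+e)-\mathcal E_r(h)={}&\mathbb E[\lambda^{-1}\alpha_rY_r]-2\,\mathbb E[\lambda\mathcal D_r(h_\Lambda)]\\&-(\varepsilon^{-1}-1)\,\mathbb E[1_{\mathcal B^c}\alpha_r|e(X)|^2]-\mathbb E[\alpha_r\,e(X)\cdot e(X+r\theta)].\end{aligned}$$
We bound the second derivative of each of the four terms from above.

For fixed $(X,\theta)$, the function $W$ is strictly convex, $W(0)=0$, and
$$W(r)/r\le W'(r)\le W(r)/r+r/2. \tag{11}$$
There is thus a $\varrho\ge0$ such that $\alpha_r=1$ for $r\le\varrho$ and $\alpha_r=e^{-W(r)}$ for $r>\varrho$. At $\varrho$, the derivative of $\alpha_r$ jumps down by at most $\varrho/2$. With $\tilde\alpha_r=(1+W(r)_+)^2\alpha_r\le C$, we obtain on $J$
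$$|\alpha_r'|\le C_J(1+W(r)_+)\alpha_r,\qquad -1-\tfrac\varrho2\delta_\varrho\le\alpha_r''\le C_J\tilde\alpha_r. \tag{12}$$

*First term.* The function $r\mapsto Y_r$ is nonnegative and has an absolutely continuous derivative. The product rule and (12) give
$$(\alpha_rY_r)''\le C_J\Big[|e(X)|^2+\lambda^2\tilde\alpha_r|H_r|^2+\lambda^2\alpha_r\big(|h_\Lambda'(S+r)|^2+|h_\Lambda''(S+r)|^2\big)\Big].$$
Here $|H_r|^2\le r\int_0^r|h_\Lambda'(S+t)|^2dt$, and $|W(r)|\le C_J(1+|S+t|)$ for $0\le t\le r$. By (8) and (9), the last two summands have conditional mean at most $C_J\lambda^2N(h_\Lambda)^2$ given $\Lambda$. Dividing by $\lambda$ and averaging gives the required bound.

*Second term.* Apply Lemma 3.1(b).

*Third term.* Fix $X=x$. If $F(x)<\beta\sqrt d$, then $\mathcal B$ holds for every $\theta$, and there is no contribution. Otherwise, by (12), it suffices to show that the law of $\varrho$ has density at most $C$ on $J$.

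Suppose that $r<\varrho\le r+\delta$, with $r\in J$ and $\delta\le1$. By (11), the derivative of $W(s)/s$ lies in $[0,1/2]$, so $W(r)/r\in[-\delta/2,0]$. Also
$$W(r)/r=\theta\cdot\nabla U(x)+\psi(\theta),\qquad |\psi|\le r/2,\quad|\nabla\psi|\le r.$$
Write $\theta=\mathbf n\sin t+\theta'\cos t$, with $\theta'\perp\mathbf n$ and $\cos t\ge0$. Given $\theta'$, the latitude $t$ has density at most $\sqrt d$.

For large $d$ we have $F\ge4(r+1)$. The event in question then forces $\cos t\ge1/2$. On the interval where $\cos t\ge1/2$, we have $\partial_t(W(r)/r)\ge F/4$. The event therefore has probability at most $2\delta\sqrt d/F\le2\delta/\beta$.

*Fourth term.* We use the level-set representation of the Metropolis kernel, as in [14]. With $e_t=e\,1_{\{\pi>t\}}$,
$$\mathbb E[\alpha_r\,e(X)\cdot e(X+r\theta)]=\int_0^\infty\!\!\int e_t(x)\cdot\mathbb E_\theta e_t(x+r\theta)\,dx\,dt.$$
By Plancherel's theorem, this is the integral of $M(r|\xi|)$ against a positive measure in $\xi$ of total mass $\|e\|^2$, where $M(t)=\mathbb E\cos(t\theta_1)$.

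Let $p_d(s)\propto(1-s^2)^{(d-3)/2}$ be the density of $\theta_1$, and take $d\ge7$. Two integrations by parts give
$$t^2M''(t)=\int_{-1}^1\cos(ts)\,(s^2p_d)''\,ds.$$
Direct differentiation shows that $s^2p_d''\ge sp_d'$, and hence $(s^2p_d)''\ge5sp_d'$. The function $(s^2p_d)''$ has integral zero, while $\int|sp_d'|=1$. Its $L^1$ norm is therefore at most $10$. The second derivative of the fourth term is at most $10\|e\|^2/r^2$ in absolute value. $\blacksquare$

In the next two lemmas we consider sequences of targets satisfying (1), with $\kappa$ fixed and $d\to\infty$. The sequence index is suppressed. Call a sequence $h$ in the domain of $T$ *low-frequency* if
$$\langle h,Th\rangle=O(1)\quad\text{and}\quad\|Th\|\to0.$$
Define the nonnegative quadratic forms $a,b$ and the profile $u_h$ by
$$b(h)=\frac{\|\partial_{\mathbf n}h\|^2}{md},\qquad a(h)=\frac{\|\nabla h\|^2}{md}-b(h),\qquad u_h(r)=a(h)k_0(r\sqrt m)+b(h)k_2(r\sqrt m).$$

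**Lemma 3.4.** *Let $h$ be low-frequency. For every $J$:*

*(a) $\mathbb E[1_{\mathcal B}N(h_\Lambda)^2]\to0$;*

*(b) $\mathcal E_r(h)-u_h(r)\to0$ in $C^2(J)$;*

*(c) $\sup_{r>0}\|L_rh\|\to0$.*

*In addition, $\mathbb E\alpha_r-2\Phi(-r\sqrt m/2)\to0$ uniformly on $J$.*

*Proof.* Let $w=|\nabla h|/\sqrt d$. By (7), $\|w\|=O(1)$ and $\|\nabla w\|=o(\sqrt d)$. Call a sequence of variables $\Xi(X,\theta)$ *negligible* if $\mathbb E[w^2\min\{1,|\Xi|\}]\to0$.

*Step 1: the lines are nearly Gaussian.* By (3),
$$\|w(F/\sqrt d-\sqrt m)\|\to0. \tag{13}$$
For a vector field $\mathbf u$, put $\nabla^*\mathbf u=\nabla U\cdot\mathbf u-\operatorname{div}\mathbf u$. Integration by parts gives
$$\|\nabla^*\mathbf u\|^2=\mathbb E\operatorname{tr}(\nabla\mathbf u\,\nabla\mathbf u)+\mathbb E\,\mathbf u^\top\nabla^2U\,\mathbf u\le\|\nabla\mathbf u\|^2+\|\mathbf u\|^2,$$
first on $C_c^\infty$ and then on $H^1(\pi)$.

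Let $G$ be the projection of $\nabla U$ onto the ball of radius $2\sqrt d$. It is 1-Lipschitz. Taking $\mathbf u=wG$ gives
$$\|w\nabla^*G\|\le4\sqrt d\,\|\nabla w\|+3\sqrt d\,\|w\|=o(d).$$
On $\{F<2\sqrt d\}$ we have $\nabla^*G=F^2-\Delta U$. Together with (13), this shows that $\Delta U/d-m$ is negligible. By (4), so is the bounded variable $v''(S)-m$.

The Poincaré inequality on each line gives
$$\|w-\mathbb E[w\mid\Lambda]\|^2\le\kappa\|\nabla w\|^2/d\to0.$$
Against bounded variables, we may therefore exchange $w^2$ and $\mathbb E[w\mid\Lambda]^2$. Since $\operatorname{dev}(v)=\mathbb E[|v''(S)-m|\mid\Lambda]$, it follows that $\operatorname{dev}(v)$ is negligible.

Let $\zeta=\sqrt d\,\theta\cdot\mathbf n$. It is independent of $X$, has variance one, and converges in law to $N(0,1)$. By (13), $\theta\cdot\nabla U(X)=\zeta F/\sqrt d$ is tight under the weight $w^2$. So is $S$, because $|S|\le\kappa|\theta\cdot\nabla U(X)|$.

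Now $W(r)=r\zeta F/\sqrt d+\int_0^r(r-t)v''(S+t)\,dt$, and $p$ is bounded below on bounded intervals. Hence
$$\sup_{r\in J}|W(r)-W^\circ(r)|\ \text{ is negligible, where }\ W^\circ(r)=r\sqrt m\,\zeta+r^2m/2. \tag{14}$$

On $\mathcal B$, choose $x'\in\Lambda$ with $F(x')<\beta\sqrt d$. Strong convexity gives $|X-x'|\le\kappa|\theta\cdot\nabla U(X)|+\kappa\beta\sqrt d$, and so
$$F(X)\le\tfrac12\sqrt{md}+\kappa|\theta\cdot\nabla U(X)|.$$
Thus $1_{\mathcal B}$ is negligible, by (13).

This step also applies with $w=1$. In that case (14) gives the assertion about $\mathbb E\alpha_r$.

*Step 2: $h$ is nearly quadratic on lines.* Write $h'=h_\Lambda'(S)$ and $h''=h_\Lambda''(S)$, and put
$$q=(\nabla h)G/d,\qquad \xi=\partial_{\mathbf n}h/\sqrt d.$$
Then $|q|\le2w$ and $|\xi|\le w$. By (4), $\|h''-\Delta h/d\|\le\sqrt2\,\|Th\|$. Also
$$|\Delta h/d-q|\le|Th|+w\,(F/\sqrt d-2)_+.$$
Using (13), we conclude that
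$$\|h''-q\|\to0,\qquad\|q-\sqrt m\,\xi\|\to0. \tag{15}$$

Furthermore, $\|\nabla q\|\le(2\sqrt d\,\|\nabla^2h\|+\|\nabla h\|)/d=o(\sqrt d)$. The Poincaré inequality on lines gives $\|q-\mathbb E[q\mid\Lambda]\|\to0$. Let $A,B$ be the coefficients of $h_\Lambda$ in Lemma 3.1(c). Then
$$\mathbb E\operatorname{Var}_p(h_\Lambda'')\to0,\qquad\|B-\sqrt m\,\xi\|\to0. \tag{16}$$

If $\Xi$ is bounded and negligible, then
$$\mathbb E\big[|\Xi|\,(|h'|^2+|h''|^2)\big]\to0. \tag{17}$$
For $h''$ this follows from (15). For $h'$ it follows from Cauchy–Schwarz, because (4) gives $\mathbb E_\theta|h'|^4\le3w^4$. Taking $\Xi=1_{\mathcal B}$ proves (a).

*Step 3: proof of (b).* Average Lemma 3.1(c) over $\Lambda$. Both error terms vanish, by (7), (16) and (17). It remains to identify the coefficients.

By (16), $\mathbb E|B|^2/m^2=b(h)+o(1)$. By (16) and the Poincaré inequality, $\|h'-A-B(S-\bar s)\|\to0$. Since $\operatorname{Var}_pS-1/m$ is bounded and negligible, (17) gives
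$$\|\nabla h\|^2/d=\|h'\|^2=\mathbb E|A|^2+\mathbb E|B|^2/m+o(1).$$
Hence $\mathbb E|A|^2/m=a(h)+o(1)$.

*Step 4: proof of (c).* Since $\|L_rh\|^2\le2\mathcal E_r(h)=O(\eta(r))$, it suffices to prove uniform convergence on each $J$. Taylor's formula gives
$$h(X+r\theta)-h(X)=rh'+\tfrac12r^2B+\int_0^r(r-t)\big(h_\Lambda''(S+t)-B\big)\,dt.$$
After multiplication by $\alpha_r$, the integral tends to zero in $L^2$, by (8) and (16). We may replace $B$ by $\sqrt m\,\xi$, by (16). We may then replace $W$ by $W^\circ$ in $\alpha_r$, by (14) and (17). Since $\mathbb E[h'\mid X,\zeta]=\zeta\xi$, we obtain
$$-L_rh=\frac{\xi}{\sqrt m}\,\mathbb E\big[W^\circ(r)\min\{1,e^{-W^\circ(r)}\}\big]+o(1)$$
in $L^2$, uniformly on $J$.

The function $t\min\{1,e^{-t}\}$ is Lipschitz, so $\zeta$ may be replaced by a standard normal variable. Then $W^\circ\sim N(\ell^2/2,\ell^2)$ with $\ell=r\sqrt m$. The density of this law at $-t$ is $e^{-t}$ times its density at $t$, so the expectation is zero. $\blacksquare$

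Solutions of the Poisson equation need not be low-frequency. For slow observables, the next lemma shows that they are close enough.

**Lemma 3.5.** *Suppose that sequences of functions $g\in L^2$ and designs $\nu$ satisfy*
$$\mathcal E_\nu(g)=1,\qquad\mathcal E_1(g)=O(1),\qquad\|L_\nu g\|\to0.$$
*Along a subsequence there is a low-frequency $h$ with $\mathcal Q(g-h)\to0$, such that $a(h)+b(h)$ is bounded above and away from zero. Moreover, $u(r)=\mathcal E_r(g)$ satisfies*
$$\sup_{r>0}|u(r)-u_h(r)|\to0,\qquad u''\le u_h''+o(1),$$
*the latter in the sense of distributions on the interior of any $J$.*

*Proof.* Constants here may also depend on the bound for $\mathcal E_1(g)$. Lemma 3.2 gives $\mathcal Q(g)\le C$.

Put $g_1=1_{\{T\le1\}}g$ and $g_2=g-g_1$. Both $\langle g_1,Tg_1\rangle$ and $\|g_2\|^2$ are at most $\mathcal Q(g)$. Hence
$$1=\mathcal E_\nu(g,g_1)+\langle L_\nu g,g_2\rangle\le C\Big(\int\eta\,d\nu\Big)^{1/2}+o(1).$$
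So $\nu$ gives mass at least $c$ to a fixed compact subinterval of $(0,\infty)$. Lemma 3.2 now gives $\mathcal E_\nu\ge c\mathcal Q$.

Consider the uniformly bounded measures $E\mapsto\mathcal Q(1_{\{T\in E\}}g)$ on $[0,\infty]$. Along a subsequence they converge weakly to a measure $\mu$. Choose $t_n\to0$ so slowly that their mass on $[0,t_n]$ tends to $\mu(\{0\})$. Put $h=1_{\{T\le t_n\}}g$. This sequence is low-frequency, since $\|Th\|^2\le t_n\mathcal Q(g)$.

Fix $t\in(0,1)$, and write $g-h=e_1+e_2$, where $e_1=1_{\{t_n<T\le t\}}g$ and $e_2=1_{\{T>t\}}g$. Then $\limsup\mathcal Q(e_1)\le\mu((0,t])$ and $\|e_2\|^2\le C/t$. By Lemma 3.4(c),
$$c\mathcal Q(e_2)\le\mathcal E_\nu(e_2)=\langle L_\nu g-L_\nu h,e_2\rangle-\mathcal E_\nu(e_1,e_2)\le o(1)+C\sqrt{\mathcal Q(e_1)\mathcal Q(e_2)}.$$
Thus $\limsup\mathcal Q(g-h)\le C\mu((0,t])$. Letting $t\downarrow0$ gives $\mathcal Q(g-h)\to0$.

By Lemma 3.2, $u(r)-\mathcal E_r(h)\to0$ uniformly in $r$. Both $\mathcal E_r(h)$ and $u_h(r)$ are $O(\eta(r))$, so Lemma 3.4(b) gives $\sup|u-u_h|\to0$. Since $\sup u\ge1$, the sum $a(h)+b(h)=\langle h,Th\rangle/m$ is bounded away from zero. It is also bounded above.

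By (7), $\mathbb EN((g_1-h)_\Lambda)^2\le C\mathcal Q(g-h)\to0$. Lemmas 3.1(b) and 3.4 therefore give
$$\mathcal E_r(g_1)-u_h(r)\to0\ \text{ in }C^2(J),\qquad\mathbb E[1_{\mathcal B}N((g_1)_\Lambda)^2]\to0.$$
Also $\|g_2\|^2\le\mathcal Q(g-h)\to0$. Apply Lemma 3.3 to $g_1+g_2$, with $\varepsilon\to0$ slowly enough that $\|g_2\|^2/\varepsilon\to0$. $\blacksquare$

**Lemma 3.6.** *Each of $k_0,k_2$ increases strictly to a unique maximum in $(1.8,2.4)$ and decreases strictly afterwards. Both have strictly negative second derivative on $[1.6,2.8]$.*

*Proof.* The integral defining $k_j$ is log-concave in $\ell$ by Prékopa's theorem, so $k_j$ is strictly log-concave. Put $y=\ell/2$ and $\mathcal R(y)=\Phi(-y)/\varphi(y)$. Then
$$k_0=4y^2\varphi\,\mathcal R,\qquad k_2=4y^2\varphi\,\big((1+y^2)\mathcal R-y\big).$$

The first derivatives have the signs of $2\mathcal R-y$ and $(1+2y^2)\mathcal R-2y$, respectively. We have $\mathcal R(0.9)\in(0.691,0.692)$ and $\mathcal R(1.2)\in(0.592,0.593)$. Both expressions are therefore positive at $y=0.9$ and negative at $y=1.2$.

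The second derivatives have the signs of $2\mathcal R-4y+y^3$ and $(2+12y^2)\mathcal R-10y$. Since $\mathcal R<1/y$, the first is negative whenever $y^4-4y^2+2\le0$. Sampford's inequality [15] states that $\mathcal R(y)<4/(3y+\sqrt{y^2+8})$ for $y>0$. It shows that the second is negative whenever $7y^4-16y^2+2\le0$. Both conditions hold on $[0.8,1.4]$. $\blacksquare$

These lemmas combine to give the central estimate.

**Theorem 3.7.** *For all $\kappa,K\ge1$ there are $d_0,\delta,c>0$, depending only on $\kappa$ and $K$, with the following property. Let $d\ge d_0$ and assume (1). Suppose that $g\in L^2$ and a design $\nu$ satisfy*
$$\mathcal E_\nu(g)=1,\qquad\mathcal E_1(g)\le K,\qquad\|L_\nu g\|\le\delta.$$
*Put $u(r)=\mathcal E_r(g)$. Then $u(r)+cr^2$ is concave on the interval $1.6\le r\sqrt m\le2.8$. Moreover, there is an $r^*$ with $1.8<r^*\sqrt m<2.4$ such that*
$$u(r)\le u(r^*)\big(1-c\min\{1,(r-r^*)^2\}\big)\qquad\text{for all }r\in[0,\infty]. \tag{18}$$

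*Proof.* Otherwise there is a counterexample for each choice $(d_0,\delta,c)=(n,1/n,1/n)$. Apply Lemma 3.5 to this sequence, with $J=[1,3\sqrt\kappa]$.

By Lemma 3.6, there is a fixed $c'>0$ such that the following two statements hold for all large $n$ along the subsequence.

- $u''\le-2c'$ on $1.6<r\sqrt m<2.8$, in the sense of distributions.
- $u(r)\le\max u-c'$ whenever $r\sqrt m\notin(1.8,2.4)$.

Since $u$ is continuous, the first statement gives the concavity claim. The second places any maximizer $r^*$ in the stated interval. Together they give $u(r)\le u(r^*)-c'\min\{1,(r-r^*)^2\}$. Since $u(r^*)$ is bounded, (18) holds with a fixed positive constant. This is a contradiction. $\blacksquare$

## IV. Optimal Proposal Design

We first record which observables have large $\tau^*$. For $g\in H^1(\pi)$ nonconstant, (5) and Lemma 3.2 give
$$V(\nu,f)\ge\frac{\langle f,g\rangle^2}{\mathcal E_\nu(g)}\ge c\,d\,\frac{\langle f,g\rangle^2}{\|\nabla g\|^2}\qquad\text{for every }\nu. \tag{19}$$
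If $g$ is linear and centered, the Cramér–Rao inequality and (1) give $\|g\|\ge\|\nabla g\|$. Hence
$$\tau^*(f)+1\ge c\,d\,\frac{\langle f,g\rangle^2}{\|f\|^2\|g\|^2}.$$
This justifies the examples of slow observables in Section I. No continuity of $f$ is required.

The following optimality criterion is an analogue of the Kiefer–Wolfowitz equivalence theorem [16]. Convex duality was used to design finite Markov chains in [17].

**Lemma 4.1.** *Let $d\ge3$ and assume (1). For every observable $f$ there are a design $\nu^*$ minimizing $V(\cdot,f)$ and a function $g\in L^2_0$ such that $L_{\nu^*}g=f$ and $\nu^*$ is concentrated on the maximizers of $r\mapsto\mathcal E_r(g)$.*

*Proof.* The function $2\langle f,g\rangle-\mathcal E_\nu(g)$ is concave and continuous in $g\in L_0^2$. It is affine and continuous in $\nu$ on the weakly compact convex set of probability measures on $[0,\infty]$. Sion's minimax theorem [18] gives
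$$\min_\nu V(\nu,f)=\sup_g\big\{2\langle f,g\rangle-\max_r\mathcal E_r(g)\big\}.$$
The minimum is attained at some $\nu^*$ by lower semicontinuity. The supremum is attained at some $g\ne0$, because $\mathcal E_1(g)\ge c\mathcal Q(g)\ge c\|g\|^2/(\kappa d)$.

Thus $(\nu^*,g)$ is a saddle point. Optimality in $g$ gives $L_{\nu^*}g=f$. Optimality in $\nu$ gives the support condition, and the maximizers lie in $(0,\infty)$ because $g\ne0$. $\blacksquare$

For a design $\nu$ and a radius $r$, put
$$D(\nu,r)=\int\min\{1,(t-r)^2\}\,\nu(dt).$$
This vanishes only when $\nu=\delta_r$.

**Theorem 4.2.** *For every $\kappa\ge1$ there are $d_0,\tau_0,c>0$ such that the following holds for every $d\ge d_0$ and every target satisfying (1).*

*(a) For every observable $f$ with $\tau^*(f)\ge\tau_0$, there is a radius $r^*$ such that*
$$\tau(\nu,f)\ge\big(1+cD(\nu,r^*)\big)\,\tau(\delta_{r^*},f)\qquad\text{for every design }\nu.$$

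*(b) There is a radius $r^\circ$ such that $\gamma(\delta_{r^\circ})>0$ and*
$$\gamma(\nu)\le\big(1-cD(\nu,r^\circ)\big)\,\gamma(\delta_{r^\circ})\qquad\text{for every design }\nu.$$

*In each case the optimal isotropic proposal is unique and is uniform on one sphere. Both radii lie in $[1.8/\sqrt m,\,2.4/\sqrt m]$.*

*Proof.* (a) Take $\nu^*$ and $g$ from Lemma 4.1, and scale $f$ so that
$$V(\nu^*,f)=\langle f,g\rangle=\mathcal E_{\nu^*}(g)=1.$$
Then $\max_r\mathcal E_r(g)=1$ and $\|L_{\nu^*}g\|^2=\|f\|^2=2/(\tau^*(f)+1)$. For large $\tau_0$, Theorem 3.7 applies with $K=1$.

By (18), the maximizer $r^*$ is unique, so $\nu^*=\delta_{r^*}$. For any $\nu$, (5) and (18) give
$$V(\nu,f)\ge2-\mathcal E_\nu(g)\ge1+cD(\nu,r^*).$$
This proves the inequality with $\tau+1$ in place of $\tau$, which implies the stated form.

(b) Consider the profiles $r\mapsto\mathcal E_r(g)$, where $g\in L_0^2$ has norm one and any finite number of components. They form a convex subset of $C([0,\infty])$, since $(\sqrt t\,g,\sqrt{1-t}\,\tilde g)$ realizes a convex combination. The minimax theorem gives a design $\nu^*$ with
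$$\gamma^*:=\gamma(\nu^*)=\max_\nu\gamma(\nu)=\inf_g\max_r\mathcal E_r(g).$$
Lemma 3.2 gives $\gamma^*>0$, and a linear test function gives $\gamma^*\le C/d$.

Take a minimizing sequence $g_j$ for the right side. Then $\mathcal E_{\nu^*}(g_j)\to\gamma^*$. Since $0\le L_{\nu^*}-\gamma^*\le2$ on $L_0^2$, we have $\|(L_{\nu^*}-\gamma^*)g_j\|\to0$. Consequently
$$\|L_{\nu^*}g_j\|^2/\mathcal E_{\nu^*}(g_j)\to\gamma^*\le C/d.$$

For $d\ge d_0$ and large $j$, Theorem 3.7 therefore applies to a multiple of $g_j$, with $K=2$. It gives radii $r_j$ such that, for every $\nu$,
$$\gamma(\nu)\le\mathcal E_\nu(g_j)\le\big(1-cD(\nu,r_j)\big)\max_r\mathcal E_r(g_j).$$
Pass to a limit point $r^\circ$ of the $r_j$ to get $\gamma(\nu)\le(1-cD(\nu,r^\circ))\gamma^*$. Taking $\nu=\nu^*$ forces $\nu^*=\delta_{r^\circ}$. $\blacksquare$

The radius $r^*$ depends on $f$. The next result gives one modification that improves all slow observables together and does not require knowing $r^*$.

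**Theorem 4.3.** *For every $\kappa\ge1$ there are $d_0,\tau_0,c>0$ with the following property. Let $d\ge d_0$ and assume (1). Let $Z=R\theta$ have design $\nu$, and suppose that either*

*(i) $1.6\le R\sqrt m\le2.8$ almost surely, or*

*(ii) $Z\sim N(0,s^2I_d/d)$ with $1.7\le s\sqrt m\le2.7$.*

*Then every observable $f$ with $\tau^*(f)\ge\tau_0$ satisfies*
$$\tau(\nu,f)\ge(1+c\operatorname{Var}R)\,\tau(\delta_{\mathbb ER},f).$$

*Proof.* Put $\bar r=\mathbb ER$ and $g=L_{\bar r}^{-1}f\in L_0^2$. Scale $f$ so that $\mathcal E_{\bar r}(g)=1$. By Lemma 3.2, $u(r)=\mathcal E_r(g)\le C$ for all $r$. Also $\|f\|^2\le2/(\tau_0+1)$, so Theorem 3.7 applies.

In case (i), Jensen's inequality gives $\mathbb Eu(R)\le1-c\operatorname{Var}R$.

In case (ii), $\bar r=s(1+O(1/d))$, so $\bar r$ stays a fixed distance inside the interval of concavity. Since $u$ is bounded, it has a supergradient $\sigma$ at $\bar r$, relative to that interval, with $|\sigma|\le C$. For all $r\ge0$,
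$$u(r)\le1+\sigma(r-\bar r)-c(r-\bar r)^2+C(r-\bar r)^4,$$
where the last term covers values of $r$ outside the interval. For the chi distribution, $\operatorname{Var}R$ is of order $1/d$ and $\mathbb E(R-\bar r)^4=O(d^{-2})$. For large $d$ we again obtain $\mathbb Eu(R)\le1-c\operatorname{Var}R$, with a smaller $c$.

In both cases, $V(\nu,f)\ge2-\mathbb Eu(R)\ge1+c\operatorname{Var}R$, and (5) finishes the proof. $\blacksquare$

Case (ii) covers limiting acceptance rates from about $0.18$ to $0.39$, including the classical tuning. The guaranteed relative gain there is of order $1/d$. It is small, but it is strict for every slow observable.

**Corollary 4.4.** *In Theorem 4.2, suppose also that $U$ is a function of $|x|$. Then part (a) for $f(x)=x$, and part (b), hold for every symmetric increment $Z$, with $D$ computed from the law of $|Z|$. In particular, the respective spheres are optimal among all symmetric random-walk proposals, and every optimizer has the same deterministic length.*

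*Proof.* By (19), $\tau^*(x)\ge\tau_0$ after enlarging $d_0$. Let $\mathcal E^Z$ be the Dirichlet form for the increment $Z$, and let $\nu$ be the law of $|Z|$.

For an orthogonal matrix $O$ and $g:\mathbb R^d\to\mathbb R^d$, put $g_O(x)=O^{-1}g(Ox)$. Then $\langle x,g_O\rangle=\langle x,g\rangle$, and the Haar average of $\mathcal E^Z(g_O)$ is $\mathcal E_\nu(g)$. By (5), the autocorrelation time of $x$ under $Z$ is at least $\tau(\nu,x)$.

Averaging the test functions $g(Ox)$ in the same way shows that the gap under $Z$ is at most $\gamma(\nu)$. Now apply Theorem 4.2. $\blacksquare$

For the mean vector, the exact optimizer is consistent with the 0.23 rule, with no symmetry assumption.

**Corollary 4.5.** *Fix $\kappa$ and let $f(x)=x-\mathbb EX$. As $d\to\infty$, uniformly over targets satisfying (1), $r^*\sqrt m$ tends to the maximizer $\ell^*\approx2.38$ of $\ell^2\Phi(-\ell/2)$. The mean acceptance rate of the optimal design tends to $2\Phi(-\ell^*/2)\approx0.234$.*

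*Proof.* Take any sequence of targets with $d\to\infty$. It suffices to prove the claim along a subsequence. Rescale the observable as $f=(x-\mathbb EX)/\sigma$, so that $V(\delta_{r^*},f)=1$. By (19), $\sigma\ge cd$, and hence $\|f\|\to0$. Let $g=L_{r^*}^{-1}f$, and take $h$ from Lemma 3.5.

Put
$$\tilde h=\frac{m}{k_0(r^*\sqrt m)}\,T^{-1}f.$$
The Lipschitz bound for $e^{-tdT}$ shows that the Jacobian of $T^{-1}f$ has operator norm at most $\kappa d/\sigma\le C$. So $\tilde h$ is low-frequency and $b(\tilde h)=O(1/d)$.

For any low-frequency $\psi$, polarization of Lemma 3.4(b) gives $\mathcal E_{r^*}(\tilde h,\psi)=\langle f,\psi\rangle+o(1)$. Since $\mathcal Q(g-h)\to0$, also $\mathcal E_{r^*}(h,\psi)=\langle f,\psi\rangle+o(1)$. Taking $\psi=h-\tilde h$ gives $\mathcal E_{r^*}(\psi)\to0$. Lemma 3.4(b) then gives $b(\psi)\to0$, and therefore $b(h)\to0$.

Thus $\mathcal E_r(g)-a(h)k_0(r\sqrt m)\to0$ uniformly in $r$, with $a(h)$ bounded away from zero. The radius $r^*$ maximizes $\mathcal E_r(g)$, and $k_0(\ell)=\ell^2\Phi(-\ell/2)$. Hence $r^*\sqrt m\to\ell^*$. The last assertion of Lemma 3.4 gives the acceptance rate. $\blacksquare$

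## V. An Example

The condition on $\tau^*(f)$ cannot be removed, however large the dimension.

**Proposition 5.1.** *For $\kappa=100$ and every sufficiently large $d$, there are a target satisfying (1) and a vector-valued observable for which a mixture of two lengths strictly outperforms every fixed length.*

*Proof.* Take $U$ smooth and radial, equal to $|x|^2/2$ for $|x|\le4$. Let its radial second derivative lie in $[1/100,1]$ and equal $1/100$ for $|x|\ge5$. Then (1) holds. Also $\Delta U/d\le1/100+5/|x|+1/d$, and $|X|\to\infty$ in probability, so $m\to1/100$. By Lemma 3.4, $\mathbb E\alpha_{10}\to2\Phi(-1/2)>1/2$.

Let $g_1$ be a multiple of the indicator of $\{|x|\le1/3\}$, and let $g_2$ be a multiple of $x$. Normalize them so that $\mathcal E_1(g_1)=\mathcal E_{10}(g_2)=1$.

Every step of length at least one leaves the ball $\{|x|\le1/3\}$. From that ball, the acceptance probability is at least $e^{-1}$ for $r=1$ and at most $e^{-7/2}$ for $r\ge3$. Hence $\mathcal E_r(g_1)<1/5$ for $r\ge3$.

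Next, $\mathcal E_r(x)=r^2\,\mathbb E\alpha_r/2$. For $r\le3$ and large $d$, this gives $\mathcal E_r(g_2)\le9/50<1/5$.

Put $f=(L_1g_1,\,L_{10}g_2)$. By (5), for every $r$,
$$V(\delta_r,f)\ge\frac1{\mathcal E_r(g_1)}+\frac1{\mathcal E_r(g_2)}>5.$$
For $\nu=(\delta_1+\delta_{10})/2$, we have $\mathcal E_\nu\ge\mathcal E_1/2$ and $\mathcal E_\nu\ge\mathcal E_{10}/2$. Therefore $V(\nu,f)\le2+2=4$. $\blacksquare$

## VI. Concluding Remarks and Future Work

The two-point design of Zhang and Spall gives zero ESS for the mean of a scalar Gaussian. Its multivariate counterpart, the uniform law on a sphere, is the unique isotropic solution of the all-lag problem for slow observables of well-conditioned log-concave targets in high dimension.

Three questions remain.

- The thresholds $d_0(\kappa)$ and $\tau_0(\kappa)$ come from a compactness argument. We do not know their size, even for the Gaussian target.
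- For targets without spherical symmetry, we optimize over isotropic increments only. A linear change of variables covers any fixed preconditioner under which (1) holds, but the joint design of lengths and directions is not settled here.
- Strong convexity is used throughout, so targets with exponential tails, such as logistic products, require further arguments.
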